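# ON THE RATE OPTIMALITY OF ADDITIVE NOISE FOR LOCALLY PRIVATE, TRANSLATION INVARIANT LINEAR PROBLEMS

Claude

*Autonomous unpublished manuscript*

A classical way to protect a datum $X$ is to publish $Y=X+\varepsilon$. With a Laplace error, deconvolution loses a power of the sample size against the best locally private density estimators. We show that the loss is due to the choice of error. For a Hölder density on $\mathbb R^d$ and its derivatives at a point, an explicit oscillating error, tuned to the sample size and the smoothness, lets the deconvolution kernel estimator attain the optimal rate among all locally private protocols, interactive or not. This holds at every level $\alpha$ of differential or metric privacy.

For data on a torus and $\alpha\le1$ we prove a general comparison. To every noninteractive protocol there corresponds one equally private error that does as well, up to a constant, for all linear functionals on all convex translation invariant classes of densities, when risk is taken at the worst translate of the functional. Interactive protocols are covered for classes centered at the uniform density. In these problems the optimal risk is, up to constants, a modulus of continuity for a weighted uniform distance between characteristic functions.

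*AMS 2020 subject classifications.* Primary 62G05; secondary 62C20, 68P27.

*Key words and phrases.* Deconvolution, local privacy, additive noise, optimal rates of convergence, modulus of continuity, Fourier coefficients of bounded functions.

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. with an unknown density $f$ on $\mathbb R^d$. Each value belongs to a different individual, who publishes

$$Y_i=X_i+\varepsilon_i. \tag{1.1}$$

The errors are i.i.d. with density $g$ and independent of the data. This method of masking has a long history [Fuller (1993), Agrawal and Srikant (2000)]. It gives a deconvolution problem in which the error distribution is known exactly and can be chosen.

Write $|x|$ for the maximum norm. Fix $\alpha>0$ and $\nu\in\{0,1\}$, and call $g$ *private* if

$$g(y)\le\exp(\alpha|y-y'|^\nu)\,g(y')\qquad\text{for }0<|y-y'|\le1. \tag{1.2}$$

For $\nu=0$ and data in the unit cube, this gives $\alpha$-local differential privacy. For $\nu=1$ it is metric privacy, also called geo-indistinguishability [Andrés, Bordenabe, Chatzikokolakis and Palamidessi (2013)].

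We compare (1.1) with all other local methods. A *protocol* $Q$ publishes a random element $Z$ whose conditional density given the data, with respect to a $\sigma$-finite measure, is $\prod_{i=1}^nq_i(z,x_i)$, where the $q_i$ are measurable and

$$q_i(z,x)\le\exp(\alpha|x-x'|^\nu)\,q_i(z,x')\qquad\text{for }0<|x-x'|\le1. \tag{1.3}$$

This allows many rounds of messages, each depending on earlier messages and on the sender's datum; $q_i$ collects the factors due to individual $i$. A protocol is *noninteractive* if $Z=(W,Z_1,\dots,Z_n)$, where $W$ is independent of the data and each $Z_i$ is drawn separately from $(W,X_i)$.

Our first objects of estimation are the partial derivatives $f^{(l)}(x_0)$ of order $0\le l<k$, for densities in

$$\mathcal C_{k,B}=\{f:\ |\partial^mf(x)-\partial^mf(x')|\le B|x-x'|^{k-m}\}, \tag{1.4}$$

where $\partial^m$ runs over the partial derivatives of order $m=\lceil k\rceil-1$.

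Take $d=1$ and $l=0$ for the moment. Extending Carroll and Hall (1988), Fan (1991) showed under regularity conditions that an error whose characteristic function decays like $|t|^{-\beta}$ gives the optimal rate $n^{-k/(2k+2\beta+1)}$. The Laplace error has $\beta=2$. Duchi, Jordan and Wainwright (2018) found the locally private rate $(n\alpha^2)^{-k/(2k+2)}$ on Sobolev classes. They deduced from deconvolution theory that adding Laplace noise to the data falls short, and turned to mechanisms that randomize basis coefficients. Butucea, Dubois, Kroll and Saumard (2020) observed that the private rate corresponds formally to $\beta=1/2$, and left open the possibility of adding some other noise directly to the data.

Is there a private error for which deconvolution is optimal? If so, is this special to density estimation, and what determines the rate in general? We give three answers.

First, on $\mathcal C_{k,B}$ a suitable error, depending on $n$ and $k$, attains the optimal pointwise rate among all protocols, for both values of $\nu$ and uniformly in $\alpha\ge n^{-1/2}$ (Theorems 1 and 3).

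Second, on the torus and for $\alpha\le1$, every noninteractive protocol is matched up to a constant by a single private error. The match holds simultaneously for all linear functionals on all convex translation invariant classes, with risk taken at the worst translate. The same is true of interactive protocols on classes centered at the uniform density (Theorem 4).

Third, the optimal risk in these problems on the torus is given, up to constants, by a modulus of continuity involving only characteristic functions (Theorem 5). In the same setting we obtain the rates for probabilities of balls (Theorem 6) and an integral test for the rates that one fixed error can achieve (Theorem 7).

The closest general results are the following. Rohde and Steinberger (2020) characterize the private rate for one linear functional, named before the data are released, by a total variation modulus. Edmonds, Nikolov and Ullman (2020) characterize noninteractive answers to finitely many linear queries by factorization norms, up to logarithmic factors. Theorem 5 is a Fourier counterpart of their result. Neither paper adds noise to the datum itself. On a finite alphabet, the mechanisms that Park, Nam and Lee (2024) build from difference sets can be read as adding noise in a finite group. The use of moduli of continuity goes back to Donoho and Liu (1991) and Donoho (1994).

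Section 2 constructs the errors. Section 3 contains the lower bounds and the comparison with general protocols, together with a heuristic argument. Section 4 collects remarks, and Section 5 contains the proofs.

## 2. Kernel density estimators

Write $\phi_u(t)=\int e^{\mathrm it\cdot x}u(x)\,dx$. Let $\phi_K$ be even and infinitely differentiable, with values in $[0,1]$, equal to $1$ for $|t|\le1/2$ and to $0$ for $|t|\ge1$. With $\hat\phi_n$ the empirical characteristic function of the $Y_i$, the estimator of Stefanski and Carroll (1990) and Fan (1991) is

$$\hat f_n(x)=(2\pi)^{-d}\int e^{-\mathrm it\cdot x}\,\phi_K(ht)\,\frac{\hat\phi_n(t)}{\phi_g(t)}\,dt. \tag{2.1}$$

Its mean does not involve $g$, and Parseval's identity gives

$$\operatorname{var}\hat f_n^{(l)}(x)\le\frac{\sup(f*g)}{nh^{2l}}\int_{|t|\le1/h}|\phi_g(t)|^{-2}\,dt. \tag{2.2}$$

The integral involves only the modulus of $\phi_g$, whereas privacy also depends on its phase. A narrow spike in $g$ keeps the modulus large but violates (1.2). A nearly quadratic phase spreads the spike into a low ripple without changing its modulus. This is the principle of chirp radar [Klauder, Price, Darlington and Albersheim (1960)].

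Put $M=e^\alpha$ if $\nu=0$ and $M=(1+\alpha)^d$ if $\nu=1$, and let

$$\Lambda(h)=\min(1,\alpha h^\nu)^2\,\min(1,Mh^d).$$

For $n\alpha^2\ge1$, let $h=h_n\in(0,1]$ solve

$$nh^{2k+d}\Lambda(h)=1. \tag{2.3}$$

Let $r_N$ be the function on $\mathbb R$ with Fourier transform

$$\exp\{-t^2/N^2+\mathrm i\,\Theta(t/\sqrt N)\},\qquad\Theta(y)=y\sqrt{1+y^2}.$$

Set $\rho(x)=N^{-d/2}\prod_{j=1}^dr_N(x_j)$ and $\gamma(x)=\prod_{j=1}^d\pi^{-1}\operatorname{sech}x_j$. A subscript on $\gamma$ or $\rho$ denotes rescaling, as in $\gamma_\sigma(x)=\sigma^{-d}\gamma(x/\sigma)$. The error density is

$$g=G\Big/\int G,\qquad G=\gamma_{\sigma_1}+\gamma_\sigma+\theta\rho_\sigma. \tag{2.4}$$

Here $N=\sigma/h$, $\theta=\min(1,\alpha h^\nu)/A$ for a large constant $A$, and

- (a) if $\nu=1$ or $\alpha\le2$, then $\sigma=\sigma_1=A\max(h,1/\alpha)$;
- (b) if $\nu=0$ and $\alpha>2$, then $\sigma=A\max(h,e^{-(\alpha-2)/d})$ and $\sigma_1=A$.

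**THEOREM 1.** *There is a constant $A$, depending only on $d$, such that for $\nu\in\{0,1\}$ and all $n,\alpha$ with $n\alpha^2\ge1$, the function (2.4) is a private density and*

$$\sup_{x_0}\ \sup_{f\in\mathcal C_{k,B}}E\big(\hat f_n^{(l)}(x_0)-f^{(l)}(x_0)\big)^2\le Ch_n^{2(k-l)}.$$

*The constant $C$ depends only on $d,k,B$ and $K$.*

EXAMPLE. Together with Theorem 3, this gives the following optimal orders of the root mean squared error for $f(x_0)$.

| Privacy | $n^{-1/2}\le\alpha\le1$ | $\alpha\ge1$ |
|---|---|---|
| differential, $\nu=0$ | $(n\alpha^2)^{-k/(2k+2d)}$ | $n^{-k/(2k+d)}+(ne^\alpha)^{-k/(2k+2d)}$ |
| metric, $\nu=1$ | $(n\alpha^2)^{-k/(2k+2d+2)}$ | $n^{-k/(2k+d)}+(n\alpha^{d+2})^{-k/(2k+2d+2)}$ |

For $d=1$ and fixed $\alpha$ the rates are $n^{-k/(2k+2)}$ and $n^{-k/(2k+4)}$. The Laplace error gives $n^{-k/(2k+5)}$, so it is suboptimal even for metric privacy.

For other functionals we need errors with a prescribed spectrum. We construct them on the torus $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, where addition is modulo 1 and $|x|$ is the distance to $\mathbb Z^d$. There we write

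$$\phi_u[j]=\int_{\mathbb T^d}e^{2\pi\mathrm ij\cdot x}u(x)\,dx.$$

Unless indicated otherwise, frequencies $j$ range over $\mathbb Z^d\setminus\{0\}$.

**THEOREM 2.** *There is a constant $c_1\in(0,1]$, absolute if $\nu=0$ and depending only on $d$ if $\nu=1$, with the following property. If $\alpha\le1$, $a_j=a_{-j}\ge0$ and*

$$\sum_j|j|^{2\nu}a_j^2\le\alpha^2,$$

*then some density $g\le2$ on $\mathbb T^d$ satisfies (1.2) with $\alpha/2$ in place of $\alpha$ and has $|\phi_g[j]|\ge c_1a_j$ for every $j$.*

For $\nu=0$ this is essentially the theorem of de Leeuw, Kahane and Katznelson (1977) on Fourier coefficients of continuous functions. Kislyakov (1981) extended their method to other function spaces. We include a proof of both cases, following that method.

## 3. Lower bounds

The first bound shows that no protocol improves on Theorem 1, even one designed for the point $x_0$.

**THEOREM 3.** *There is $c>0$, depending only on $d,k$ and $B$, such that for $\nu\in\{0,1\}$, $n\alpha^2\ge1$, every protocol on $\mathbb R^d$ and every estimator $\hat T(Z)$,*

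$$\sup_{f\in\mathcal C_{k,B}}E_f\big(\hat T-f^{(l)}(x_0)\big)^2\ge ch_n^{2(k-l)}.$$

*If $B$ is large enough and $x_0$ is interior to the unit cube, the bound also holds when densities and protocols are confined to the cube, with $c$ depending on $x_0$ as well.*

For the rest of this section the data lie in $\mathbb T^d$ and $\alpha\le1$. We first explain heuristically why an arbitrary protocol should resemble a deconvolution problem.

Write $\langle u,v\rangle=\int uv$. Suppose the data are uniform, and let $p_i$ be the posterior density of $X_i$ given $Z$. The information that $Z$ carries about a perturbation $1+u$ is of order $\sum_iE\langle p_i,u\rangle^2$. Averaging over the translates of $u$ gives

$$\int\sum_iE\langle p_i,u(\cdot-s)\rangle^2\,ds=n\sum_jI_j|\phi_u[j]|^2,\qquad I_j=\frac1n\sum_iE|\phi_{p_i}[j]|^2. \tag{3.1}$$

For additive noise, $p_i(x)=g(Y_i-x)$ and $I_j=|\phi_g[j]|^2$. On average over locations, then, a protocol acts like an error with $|\phi_g[j]|^2=I_j$. Since $p_i$ satisfies (1.2), we will find that

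$$\sum_j|j|^{2\nu}I_j\le4\alpha^2. \tag{3.2}$$

[For related bounds on the trace of the Fisher information, see Barnes, Chen and Özgür (2020).] Theorem 2 now supplies a private error whose squared coefficients dominate a constant multiple of $I_j$.

To state the result, call a convex translation invariant set $\mathcal F$ of densities on $\mathbb T^d$ a *model*. Call it *$\kappa$-centered*, where $0<\kappa\le1$, if

$$1+\kappa(f-f')\in\mathcal F\qquad\text{for all }f,f'\in\mathcal F.$$

The periodic class $\mathcal C_{k,B}$ is $\kappa$-centered for some $\kappa$, since its members are uniformly bounded. By a linear functional we mean any affine map $T:\mathcal F\to\mathbb R$. Its translates are $T_s(f)=T(f(\cdot+s))$. The risk of a protocol at the worst translate is

$$R(Q)=\sup_s\ \inf_{\hat T}\ \sup_{f\in\mathcal F}\big\{E_f(\hat T(Z)-T_s(f))^2\big\}^{1/2}. \tag{3.3}$$

This is the relevant risk when data are released once and the location of interest is chosen later. We write $R(g)$ for the protocol (1.1).

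**THEOREM 4.** *Let $\alpha\le1$. For every protocol $Q$ on $\mathbb T^d$ there is a private error density $g$, depending on neither the model nor the functional, with the following properties at the same sample size.*

(i) *If $Q$ is noninteractive, then $R(g)\le(27/c_1)R(Q)$ for every model and every linear functional.*

(ii) *For arbitrary $Q$, $R(g)\le\{27/(c_1\kappa)\}R(Q)$ for every $\kappa$-centered model and every linear functional.*

For differential privacy, $c_1$ does not depend on the dimension. The best risk can be computed from the modulus

$$\Omega(\eta)=\sup\big\{|T(f)-T(f')|:\ f,f'\in\mathcal F,\ \ |\phi_f[j]-\phi_{f'}[j]|\le\eta|j|^\nu\text{ for all }j\big\}. \tag{3.4}$$

**THEOREM 5.** *Let $\alpha\le1$ and $\eta_n=(n\alpha^2)^{-1/2}$. For every model on $\mathbb T^d$ and every linear functional there is a private error with*

$$R(g)\le(3/c_1)\,\Omega(\eta_n).$$

*Every noninteractive protocol has $R(Q)\ge\Omega(\eta_n)/18$. If the model is $\kappa$-centered, every protocol has $R(Q)\ge\kappa\,\Omega(\eta_n)/18$.*

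As an application, let $T$ be the probability that $X$ falls in the Euclidean ball of radius $1/4$ about the origin. We also allow an ordinary measurement error before privatization. That is, individuals hold $X_i+\xi_i$, where the $\xi_i$ are i.i.d., independent of the data, and have a known law with $|\phi_\xi[j]|\asymp|j|^{-\beta}$ for all $j$ and some $\beta\ge0$. Exact data are included with $\beta=0$.

**THEOREM 6.** *Let $\alpha\le1$, let $f$ range over the periodic class $\mathcal C_{k,B}$, and put $\tau=\beta+\nu+(d-1)/2$. As $n\alpha^2\to\infty$, the infimum of the risk (3.3) over all protocols has the exact order*

$$(n\alpha^2)^{-(k+1)/[2(k+\tau+1)]}\quad\text{if }\tau>0,\qquad\qquad\frac{\log(n\alpha^2)}{\alpha\sqrt n}\quad\text{if }\tau=0.$$

*In both cases this order is attained by adding a private error.*

So far the error has depended on $n$, while in classical deconvolution it is fixed. The last theorem determines the cost of fixing it.

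**THEOREM 7.** *Fix $\alpha\le1$, and let $T(f)=f^{(l)}(0)$ on the periodic class $\mathcal C_{k,B}$. For a nondecreasing sequence $\lambda_n\ge1$, consider the rate*

$$(\lambda_n/n)^{(k-l)/(2k+2d+2\nu)}. \tag{3.5}$$

*If $\sum_n1/(n\lambda_n)<\infty$, one private error, independent of $n,k,l$ and $B$, has risk (3.3) of at most this order for all $k,l,B$. If the series diverges, no fixed private channel, applied independently to each datum, has risk (3.3) of at most this order for any $k,l,B$.*

For instance, $\lambda_n\sim\log n\,(\log\log n)^2$ is possible and $\lambda_n\sim\log n$ is not. Logarithmic costs also arise in private adaptation to unknown smoothness [Schluttenhofer and Johannes (2022), Cai, Chakraborty and Vuursteen (2025)].

## 4. Discussion

REMARK 1. For differential privacy on the line, no unimodal error is optimal. Fix $\alpha$ and take $f_0,u$ as in the proof of Theorem 3, with $x_0=0$ and arbitrary $h\le1$. Let $U$ be the compactly supported primitive of $u$, so that $u*g=U*dg$. If $g$ is private and unimodal, its total variation is at most $2e^\alpha$, and its variation on $[y-1,y+1]$ is at most $C(f_0*g)(y)$. The Cauchy–Schwarz inequality then gives

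$$\int\frac{(u*g)^2}{f_0*g}\le C\int U^2*|dg|=O(h^{2k+3}).$$

By the two-point bound of Section 5, such errors cannot give a rate better than $n^{-(k-l)/(2k+3)}$, even if they depend on $n$.

REMARK 2. For data in $[0,1)^d$, the errors on the torus can be replaced by ordinary additive errors with exponential tails. Let $\gamma_*$ be the convolution of the uniform density on the cube with the density proportional to $e^{-\alpha|y|/2}$. Its integer translates sum to one. If $g$ comes from Theorem 2 and is extended periodically, then $\gamma_*g$ is a private density on $\mathbb R^d$ whose reduction modulo 1 is $g$. All our upper bounds on the torus therefore hold for it.

REMARK 3. The problem of Duchi, Jordan and Wainwright (2018) concerns integrated squared error on periodic Sobolev ellipsoids, with $d=1$, $\nu=0$ and $\alpha\le1$. Apply Theorem 2 with $a_j=\alpha(2J)^{-1/2}$ for $0<|j|\le J$ and $a_j=0$ otherwise. If $\sum|j|^{2k}|\phi_f[j]|^2\le B^2$, the deconvolved Fourier series truncated at $J$ has mean integrated squared error at most

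$$B^2J^{-2k}+4J^2/(c_1^2n\alpha^2).$$

For $n\alpha^2\ge1$, the best $J$ gives their optimal rate $(n\alpha^2)^{-2k/(2k+2)}$.

REMARK 4. Fan (1991, Remark 3) conjectured that $n^{-(k+1)/[2(k+\beta+1)]}$ is the optimal rate for deconvolving a distribution function. Without privacy, faster rates were later obtained [Hall and Lahiri (2008), Dattner, Goldenshluger and Juditsky (2011)]. Theorem 6, with $d=1$, $\nu=0$ and $\beta>0$, shows that the conjectured exponent is exact for probabilities of arcs under local differential privacy. Fan's inequality (5.1) bounds a standard deviation by an $L_1$ norm in frequency. That norm is dual to the uniform distance in (3.4), so bounds of this type are sharp in the private problem.

REMARK 5. Theorems 4 and 5 assert nothing about nonlinear functionals, exact constants, or uniformity as $\alpha\to\infty$, and their errors are not explicit. The supremum over translates in (3.3) is essential. For $\nu=0$, the probability of one ball named in advance can be estimated from exact data at the rate $\eta_n$ by randomized response, which is faster than the rates of Theorem 6.

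## 5. Proofs

Constants $c,C$ may change from line to line. They do not depend on $n$ or $\alpha$, except in the proof of Theorem 7, where $\alpha$ is fixed.

**LEMMA 5.1.** *For $N\ge4$, the function $r_N$ is real and*

$$|r_N(x)|+N^{-1}|r_N'(x)|\le C\sqrt N\,e^{-|x|},$$

*with an absolute constant $C$.*

PROOF. The function is real because $\Theta$ is odd. Also, $\Theta$ is analytic for $|\operatorname{Im}y|<1$, with

$$\Theta'(y)=\frac{1+2y^2}{(1+y^2)^{1/2}},\qquad\Theta''(y)=\frac{y(3+2y^2)}{(1+y^2)^{3/2}}.$$

Put $\vartheta(z)=\Theta(z/\sqrt N)$. For $|\operatorname{Im}z|\le1$ we have $|\vartheta'(z)|\le C(1+|z|/N)$ and $|\vartheta''(z)|\le C/N$. For real $|t|\ge\sqrt N$ we have $|\vartheta''(t)|\ge1/N$.

Van der Corput's lemma states that $|\int_a^be^{\mathrm i\Phi}|\le8\lambda^{-1/2}$ if $\Phi$ is real and smooth with $|\Phi''|\ge\lambda$ on $(a,b)$ [Stein (1993), Chapter VIII]. Using the trivial bound on $[-\sqrt N,\sqrt N]$, we get

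$$\Big|\int_0^te^{\mathrm i(\vartheta(s)-sx)}\,ds\Big|\le9\sqrt N\qquad\text{for all real }t,x. \tag{5.1}$$

In the inversion formula, move the path of integration to $z=t-\mathrm i\operatorname{sign}x$. This gives

$$r_N(x)=\frac{e^{-|x|}}{2\pi}\int e^{\mathrm i(\vartheta(t)-tx)}\Psi(t)\,dt,\qquad\Psi(t)=\exp\{-z^2/N^2+\mathrm i(\vartheta(z)-\vartheta(t))\}.$$

The bound $|\Psi(t)|\le Ce^{-t^2/(2N^2)}$ holds throughout the strip and justifies the move. Moreover, $|\Psi'(t)|\le CN^{-1}(1+|t|/N)|\Psi(t)|$. Hence $\int|\Psi'|\le C$ and $\int|(z\Psi)'|\le CN$. Integration by parts and (5.1) prove the bound for $r_N$. For $r_N'$, replace $\Psi$ by $-\mathrm iz\Psi$. $\square$

PROOF OF THEOREM 1. In both cases (a) and (b),

$$N\ge A,\qquad1/N\le\theta\le1/A,\qquad\sigma\le\sigma_1.$$

By Lemma 5.1, $\rho/\gamma$ is bounded by $C$ and has Lipschitz constant at most $CN$, where $C$ depends only on $d$. Take $A$ so large that $\theta|\rho|\le\gamma$. Then $G>0$, $2\le\int G\le3$ and $\sup g\le C\sigma^{-d}$.

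We first check privacy. Let $0<r=|y-y'|\le1$, and note that $\log\gamma$ has Lipschitz constant $d$. In case (a), $G=\gamma_\sigma\{2+\theta(\rho/\gamma)(\cdot/\sigma)\}$, so

$$|\log G(y)-\log G(y')|\le dr/\sigma+C\theta\min(1,r/h)\le(d+C)\,\alpha r^\nu/A.$$

This is at most $\alpha r^\nu$ for large $A$. In case (b), $\gamma_\sigma\le(A/\sigma)^d\gamma_A\le e^{\alpha-2}\gamma_A$. Thus $\gamma_A\le G\le3e^{\alpha-2}\gamma_A$, and $G(y)/G(y')\le3e^{\alpha-2+d/A}\le e^\alpha$ for large $A$.

Next we bound $|\phi_g|$ from below. Write

$$\phi_G(t)=\Gamma(t)+\theta\phi_\rho(\sigma t),\qquad\Gamma(t)=\phi_\gamma(\sigma_1t)+\phi_\gamma(\sigma t).$$

Since $\phi_\gamma(t)=\prod\operatorname{sech}(\pi t_j/2)$, we have $0\le\Gamma(t)\le4e^{-\sigma|t|}$. For $|t|\le1/h$ we have $|\phi_\rho(\sigma t)|\ge e^{-d}N^{-d/2}$.

If $\sigma|t|\le\sqrt N/(2d)$, the argument of $\phi_\rho(\sigma t)$ is at most $d\,\Theta(1/(2d))<\pi/2$ in absolute value. Adding $\Gamma(t)$ then only increases the modulus. For the remaining $t$ with $|t|\le1/h$, and $A$ large,

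$$\Gamma(t)\le4e^{-\sqrt N/(2d)}\le\tfrac12e^{-d}N^{-1-d/2}\le\tfrac12\theta|\phi_\rho(\sigma t)|.$$

Fix $A$. We have shown that

$$|\phi_g(t)|\ge c\,\theta N^{-d/2}\qquad\text{for }|t|\le1/h. \tag{5.2}$$

The mean of $\hat f_n$ is the convolution of $f$ with $h^{-d}K(\cdot/h)$. The kernel $K$ is a Schwartz function with integral one and all moments of positive order zero. Taylor's formula therefore bounds the bias of $\hat f_n^{(l)}$ by $Ch^{k-l}$. The same bound with bandwidth 1 gives $\sup f\le\sup|K|+C$, and so $\sup(f*g)\le C\min(1,\sigma^{-d})$.

In both cases $\min(1,\sigma)\le C\max(h,M^{-1/d})$. By (2.2), (5.2) and (2.3),

$$\operatorname{var}\hat f_n^{(l)}(x_0)\le\frac{C}{nh^{d+2l}\theta^2}\Big(\frac{\min(1,\sigma)}h\Big)^d\le\frac{C}{nh^{d+2l}\Lambda(h)}=Ch^{2(k-l)}.\qquad\square$$

For the proof of Theorem 2, put

$$\|a\|^2=\sum_j|j|^{2\nu}|a_j|^2,\qquad[V]=\sup_{x\ne x'}\frac{|V(x)-V(x')|}{|x-x'|^\nu}.$$

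Constants here are absolute if $\nu=0$ and depend only on $d$ if $\nu=1$.

**LEMMA 5.2.** *Let $b_j=b_{-j}\ge0$, $\|b\|<\infty$ and $0<\delta<1$. There are signs $\omega_j=\omega_{-j}$ and a real continuous function $V$ on $\mathbb T^d$, with integral zero, such that*

$$[V]\le C\|b\|/\delta,\qquad\|\phi_V-\omega b\|\le\delta\|b\|.$$

PROOF. By homogeneity, and after discarding a tail of norm at most $\delta/2$, it suffices to approximate a finitely supported $b$ with $\|b\|\le1$ to within $\delta/2$. Put

$$S(x)=\sum_j\omega_jb_je^{-2\pi\mathrm ij\cdot x},$$

with one independent random sign for each pair $\{j,-j\}$. Let $W=|S|$ if $\nu=0$, and let $W$ be the Euclidean length of $\nabla S$ if $\nu=1$. At each point $EW^4\le3(EW^2)^2\le C$. Fix signs for which $\int W^4\le C$, and let $\lambda>0$.

If $\nu=0$, let $V$ be $S$ clipped to $[-\lambda,\lambda]$. Then $[V]\le2\lambda$ and

$$\int(S-V)^2\le\int_{W>\lambda}W^2\le C\lambda^{-2}.$$

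If $\nu=1$, we use the Lipschitz truncation of Acerbi and Fusco (1984). Let $W^*\ge W$ be the Hardy–Littlewood maximal function of $W$. We need two standard facts [Stein (1993), Chapter I; Hajłasz (1996)]:

$$\int(W^*)^4\le C\int W^4,\qquad|S(x)-S(x')|\le C|x-x'|\{W^*(x)+W^*(x')\}.$$

By the second, $S$ has Lipschitz constant at most $C\lambda$ on $\{W^*\le\lambda\}$. Extend it from this set to a function $V$ on $\mathbb T^d$ with the same Lipschitz bound, taking $V=0$ if the set is empty. The gradients of $S$ and $V$ agree almost everywhere on the set. Hence

$$\int|\nabla(S-V)|^2\le C\int_{W^*>\lambda}(W^*)^2\le C\lambda^{-2}.$$

In either case Parseval's identity gives $\|\phi_V-\omega b\|\le C/\lambda$. Take $\lambda=2C/\delta$ and subtract from $V$ its mean. $\square$

PROOF OF THEOREM 2. Put $t_r=1+2^{-r}$. We construct real continuous functions $F_r$ with integral zero such that the deficits $e_r=(t_ra-|\phi_{F_r}|)_+$ satisfy $\|e_r\|\le2\alpha8^{-r}$. Start with $F_0=0$.

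Given $F_r$, set $b_j=4a_j$ if $|\phi_{F_r}[j]|<t_{r+1}a_j$, and $b_j=0$ otherwise. In the first case the deficit at $j$ is at least $2^{-r-1}a_j$. Therefore $\|b\|\le2^{r+3}\|e_r\|$. Since $4-t_{r+1}\ge t_{r+1}$, any choice of signs gives

$$|\phi_{F_r}[j]+\omega_jb_j|\ge t_{r+1}a_j\qquad\text{for all }j.$$

Apply Lemma 5.2 with $\delta=2^{-r-6}$, and put $F_{r+1}=F_r+V$. Then

$$\|e_{r+1}\|\le\delta\|b\|\le\|e_r\|/8,\qquad[V]\le C4^r\|e_r\|\le C\alpha2^{-r}.$$

A function with integral zero satisfies $\sup|V|\le[V]$. Thus $F_r$ converges uniformly to a function $F$ with integral zero, $[F]\le C_0\alpha$ and $|\phi_F[j]|\ge a_j$ for all $j$. We may assume $C_0\ge1$.

Take $c_1=1/(4C_0)$ and $g=1+c_1F$. Then $3/4\le g\le5/4$ and $g(y)/g(y')\le1+\alpha|y-y'|^\nu/3$. $\square$

The lower bounds use the usual two-point bound. Let $P_f$ be the law of $Z$ under $f$. If the Kullback–Leibler divergence $\operatorname{KL}(P_f,P_{f'})$ is at most $1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. The average of the two mean squared errors of any estimator is then at least $|T(f)-T(f')|^2/8$. So at $f$ or at $f'$,

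$$\{E(\hat T-T)^2\}^{1/2}\ge|T(f)-T(f')|/3. \tag{5.3}$$

The next lemma uses only the product form of the likelihood, a standard tool for interactive protocols [see Duchi and Rogers (2019)].

**LEMMA 5.3.** *Let $f_0$ be a density and put $p_i=q_i(Z,\cdot)/\langle q_i(Z,\cdot),f_0\rangle$. If $|v|\le f_0$, then $E_{f_0}\langle p_i,v\rangle=\int v$. If $|u|\le f_0/2$ and $\int u=0$, then*

$$\operatorname{KL}(P_{f_0},P_{f_0+u})\le\sum_iE_{f_0}\langle p_i,u\rangle^2.$$

PROOF. The density of $P_f$ is $\prod_i\langle q_i,f\rangle$. Hence $E_{f_0}\langle p_i,v\rangle$ is the integral over $z$ of $\langle q_i,v\rangle\prod_{i'\ne i}\langle q_{i'},f_0\rangle$. This equals $\int v$ by Fubini's theorem.

The likelihood ratio of $P_{f_0+u}$ to $P_{f_0}$ is $\prod_i(1+y_i)$, where $y_i=\langle p_i,u\rangle$ has mean zero and $|y_i|\le1/2$. Now use $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$. $\square$

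PROOF OF THEOREM 3. Choose $f_0\in\mathcal C_{k,B/2}$ and $r_0\in(0,1]$ such that $f_0\ge c_*>0$ for $|x-x_0|\le r_0$. On $\mathbb R^d$ a wide normal density centered at $x_0$ will do. On the cube, take a smooth density that is positive exactly in its interior; this is where $B$ must be large.

Let $H$ be smooth and supported in $|x|\le r_0/2$, with $\int H=0$ and $H^{(l)}(0)\ne0$. With $h=h_n$, put

$$u(x)=c_2h^kH((x-x_0)/h).$$

For a small constant $c_2$, we have $|u|\le f_0/2$ and $f_0+u\in\mathcal C_{k,B}$.

For $x$ in the support of $u$, (1.3) gives

$$1=\langle p_i,f_0\rangle\ge c_*p_i(x)\int_{|y|\le r_0/2}e^{-\alpha|y|^\nu}dy\ge c\,p_i(x)/M.$$

Consequently

$$\langle p_i,|u|\rangle\le\min\{\sup(|u|/f_0),\ CM\|u\|_1\}\le Cc_2h^k\min(1,Mh^d).$$

By Lemma 5.3, the mean of $\langle p_i,|u|\rangle$ is $\|u\|_1\le Cc_2h^{k+d}$.

Since $\int u=0$, we may subtract from $p_i$ its infimum over the support of $u$. That support has diameter at most $h$, so (1.3) yields

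$$|\langle p_i,u\rangle|\le(1-e^{-\alpha h^\nu})\langle p_i,|u|\rangle\le\min(1,\alpha h^\nu)\langle p_i,|u|\rangle.$$

These bounds give $E_{f_0}\langle p_i,u\rangle^2\le Cc_2^2h^{2k+d}\Lambda(h)=Cc_2^2/n$. For small $c_2$, Lemma 5.3 and (5.3) apply. Finally, $|u^{(l)}(x_0)|=c_2|H^{(l)}(0)|h^{k-l}$. $\square$

We return to the torus, with $\alpha\le1$ and $f_0=1$. Identity (3.1) is Parseval's identity for the function $s\mapsto\langle p_i,u(\cdot-s)\rangle$, and holds for integrable $u$ with integral zero. To prove (3.2), note that $e^{-\alpha}\le p_i\le e^\alpha$. If $\nu=0$, then

$$\sum_j|\phi_{p_i}[j]|^2=\int(p_i-1)^2\le(e^\alpha-1)^2\le4\alpha^2.$$

If $\nu=1$, then $p_i$ is Lipschitz with gradient of Euclidean length at most $\alpha e^\alpha$. Hence $\sum_j|j|^2|\phi_{p_i}[j]|^2\le(\alpha e^\alpha/2\pi)^2\le4\alpha^2$.

Given a model, let $\mathcal U=\mathcal F-\mathcal F$. This set is convex, symmetric and translation invariant. The formula $T(f-f')=T(f)-T(f')$ defines a linear map on its span $\mathcal V$. Put

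$$b(Q)=\sup\Big\{|T(u)|:\ u\in\mathcal U,\ \ n\sum_jI_j|\phi_u[j]|^2\le1\Big\}.$$

For additive noise we write $b(g)$, and the constraint reads $n\|g*u\|_2^2\le1$.

**LEMMA 5.4.** *Let $\|\cdot\|_*$ be a seminorm on $\mathcal V$, and suppose that $b=\sup\{|T(u)|:u\in\mathcal U,\ \|u\|_*\le1\}$ is finite. There is a linear functional $L$ with $|L(u)|\le b\|u\|_*$ on $\mathcal V$ and $|T(u)-L(u)|\le b$ on $\mathcal U$.*

PROOF. Let $\mu$ be the Minkowski functional of $\mathcal U$. By homogeneity, $|T(u)|\le b\mu(u)+b\|u\|_*$ on $\mathcal V$. By the Hahn–Banach theorem, the map $(u,u)\mapsto T(u)$ extends linearly from the diagonal to $\mathcal V\times\mathcal V$, with absolute value at $(u,u')$ at most $b\mu(u)+b\|u'\|_*$. Let $L(u)$ be its value at $(0,u)$. Then $T(u)-L(u)$ is its value at $(u,0)$. $\square$

**LEMMA 5.5.** (i) *If $g\le2$, then $R(g)\le\frac32b(g)$.*

(ii) *If $Q$ is noninteractive, then $R(Q)\ge b(Q)/9$.*

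(iii) *If the model is $\kappa$-centered, then $R(Q)\ge\kappa\,b(Q)/9$ for every protocol.*

PROOF. (i) Assume $b=b(g)<\infty$, and apply Lemma 5.4 with $\|u\|_*=\sqrt n\|g*u\|_2$. By the Riesz representation theorem, $L(u)=\langle\psi,g*u\rangle$ with $\|\psi\|_2\le b\sqrt n$. The function $f\mapsto T(f)-\langle\psi,g*f\rangle$ has oscillation at most $b$ on $\mathcal F$. After a suitable constant is added, $n^{-1}\sum_i\psi(Y_i)$ therefore has bias at most $b/2$. Its variance is at most $2\|\psi\|_2^2/n\le2b^2$, since $g*f\le2$. To estimate $T_s$, apply the same estimator to the $Y_i-s$.

(ii) Let $u=f-f'$ be admissible in the definition of $b(Q)$. By (3.1), some translate $u_s=u(\cdot-s)$ satisfies $\sum_iE\langle p_i,u_s\rangle^2\le1$, where the expectation is under uniform data. Put $f_1=f'(\cdot-s)$ and $f_2=f_1+u_s/3$. Both belong to $\mathcal F$, and $T_s(f_2)-T_s(f_1)=T(u)/3$.

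Given $W$, the messages are independent. Bounding the divergence for each message by its $\chi^2$ distance gives

$$\operatorname{KL}(P_{f_2},P_{f_1})\le\sum_iE\frac{\langle p_i,u_s/3\rangle^2}{\langle p_i,f_1\rangle}\le\frac{e^\alpha}9<\frac12.$$

Now apply (5.3).

(iii) Choose $s$ as in (ii). The functions $1\pm\kappa u_s$ are densities, so $|\kappa u_s|\le1$ almost everywhere. By Lemma 5.3, the pair $1$, $1+\kappa u_s/2$ has divergence at most $1/4$. Hence (5.3) gives $R(Q)\ge\kappa|T(u)|/6$. $\square$

PROOF OF THEOREM 4. By (3.2), Theorem 2 applies to $a_j=\sqrt{I_j}/2$. The resulting error depends only on $Q$, and $|\phi_g[j]|^2\ge c_1^2I_j/4$. If $u$ is admissible for $b(g)$, then $c_1u/2$ is admissible for $b(Q)$. Thus $b(g)\le2b(Q)/c_1$ for every model and functional. Lemma 5.5 gives both assertions. $\square$

PROOF OF THEOREM 5. Write $\Omega=\Omega(\eta_n)$. If $u\in\mathcal U$ and $|\phi_u[j]|\le\eta_n|j|^\nu$ for all $j$, then (3.2) shows that $u/2$ is admissible for $b(Q)$. Hence $b(Q)\ge\Omega/2$, and the lower bounds follow from Lemma 5.5.

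For the upper bound, assume $\Omega<\infty$ and apply Lemma 5.4 with

$$\|u\|_*=\alpha\sqrt n\,\sup_j|j|^{-\nu}|\phi_u[j]|.$$

The sequences $|j|^{-\nu}\phi_u[j]$ tend to zero by the Riemann–Lebesgue lemma. The dual of the space of sequences tending to zero is $\ell_1$. Extending $L$ to that space, we obtain weights $w_j\ge0$ with $\sum w_j\le1$ such that

$$|L(u)|\le\Omega\,\alpha\sqrt n\sum_jw_j|j|^{-\nu}|\phi_u[j]|\qquad\text{for }u\in\mathcal V.$$

Since $u$ is real, we may take $w_j=w_{-j}$. Let $g$ be given by Theorem 2 with $a_j=\alpha\sqrt{w_j}\,|j|^{-\nu}$. By the Cauchy–Schwarz inequality,

$$|L(u)|\le\Omega\sqrt n\Big(\sum_ja_j^2|\phi_u[j]|^2\Big)^{1/2}\le\Omega\sqrt n\,\|g*u\|_2/c_1.$$

Thus $b(g)\le(1+1/c_1)\Omega\le2\Omega/c_1$, and Lemma 5.5(i) applies. $\square$

PROOF OF THEOREM 6. The densities of $X+\xi$ form a $\kappa$-centered model for a fixed $\kappa$. The functional is well defined on it because $\phi_\xi$ has no zeros. By Theorem 5, it suffices to find the order of $\Omega(\eta)$ as $\eta\to0$.

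Let $\chi$ be the indicator of the ball. We use the classical bound $|\phi_\chi[j]|\le C|j|^{-(d+1)/2}$. The modulus is the supremum of $|\langle\chi,u\rangle|$ over differences $u$ of members of $\mathcal C_{k,B}$ satisfying

$$|\phi_u[j]\,\phi_\xi[j]|\le\eta|j|^\nu\qquad\text{for all }j. \tag{5.4}$$

Let $S_h$ be the operator that multiplies the $j$th Fourier coefficient by $\phi_K(hj)$ and preserves the mean. The spectra of $\chi-S_h\chi$ and $S_{2h}u$ are disjoint, so

$$\langle\chi,u\rangle=\langle S_h\chi,u\rangle+\langle\chi-S_h\chi,\ u-S_{2h}u\rangle.$$

We have $\|\chi-S_h\chi\|_1\le Ch$ and $\sup|u-S_{2h}u|\le Ch^k$. Grouping the frequencies by $r=|j|$ in the first term gives

$$\Omega(\eta)\le C\eta\sum_{1\le r\le1/h}r^{\tau-1}+Ch^{k+1}.$$

Take $h=\eta^{1/(k+1+\tau)}$. Then $\Omega(\eta)\le Ch^{k+1}$ if $\tau>0$, and $\Omega(\eta)\le C\eta\log(1/\eta)$ if $\tau=0$.

For the lower bound with $\tau>0$, keep this $h$. Shifting the ball by $h$ along the first axis changes it by a set of measure at least $ch$. By Parseval's identity,

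$$\sum_j4\sin^2(\pi j_1h)\,|\phi_\chi[j]|^2\ge ch.$$

The terms with $|j|<a/h$ or $|j|>1/(ah)$ contribute at most $Cah$. For a small fixed $a$, the sum of $|\phi_\chi[j]|^2$ over the remaining frequencies is therefore at least $ch$.

Let $\zeta$ be smooth and even, with values in $[0,1]$ and compact support not containing the origin, and equal to $1$ for $a\le|t|\le1/a$. Define $u$, with integral zero, by

$$\phi_u[j]=c_2h^k\zeta(hj)\phi_\chi[j].$$

This is $c_2h^k$ times the convolution of the bounded function $\chi$ with a Schwartz kernel of scale $h$. Its derivatives of order $r\le m+1$ are thus bounded by $Cc_2h^{k-r}$, and $1+u\in\mathcal C_{k,B}$ for small $c_2$. On the spectrum of $u$ we have $|j|\asymp1/h$, so

$$|\phi_u[j]\phi_\xi[j]|\le Cc_2h^{k+1+\tau}|j|^\nu.$$

Hence (5.4) holds for small $c_2$, and $\Omega(\eta)\ge\langle\chi,u\rangle\ge ch^{k+1}$.

If $\tau=0$, then $d=1$ and $\phi_\chi[j]=\sin(\pi j/2)/(\pi j)$. Take $\phi_u[j]=c_2\eta\operatorname{sign}\phi_\chi[j]$ for $0<|j|\le\eta^{-1/(k+1)}$, and let all other coefficients vanish. Since $\sum|j|^k|\phi_u[j]|\le Cc_2$, we again have $1+u\in\mathcal C_{k,B}$ and (5.4) for small $c_2$. Finally, $\langle\chi,u\rangle\ge c\eta\log(1/\eta)$. $\square$

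PROOF OF THEOREM 7. Put $D=2k+2d+2\nu$. If the series converges, Theorem 2 applies with $a_j^2=c|j|^{-d-2\nu}/\lambda_{|j|}$ for a small $c$. Let $h=(\lambda_n/n)^{1/D}$. We may assume $h\le1$, because $T$ is bounded on the class. Use the Fourier series version of (2.1), whose mean is $S_hf$. Its derivative of order $l$ has bias $O(h^{k-l})$. Since $1/h\le n$, its variance is at most

$$\frac Cn\sum_{0<|j|\le1/h}\frac{|j|^{2l}}{|\phi_g[j]|^2}\le\frac{C\lambda_n}{nh^{2l+2d+2\nu}}=Ch^{2(k-l)}.$$

Conversely, suppose that a fixed channel attains (3.5). Its coefficients $I_j$ do not depend on $n$. Let $H$ be smooth and supported in $|x|<1/2$, with vanishing moments of orders 0 and 1 and with $H^{(l)}(0)\ne0$. For $h\le1$, let $u_h$ be the periodic extension of $c_2h^kH(\cdot/h)$, where $c_2$ is so small that $1+u_h\in\mathcal C_{k,B}$. Put

$$J(h)=h^{-D}\sum_jI_j|\phi_{u_h}[j]|^2=c_2^2h^{-2\nu}\sum_jI_j|\phi_H(2\pi hj)|^2.$$

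Since $|\phi_H(t)|\le C\min(|t|^2,|t|^{-1})$, inequality (3.2) gives

$$\int_0^1J(h)\,\frac{dh}h\le C\sum_j|j|^{2\nu}I_j<\infty. \tag{5.5}$$

If $nh^DJ(h)\le1$, Lemma 5.5(ii) shows that the risk at sample size $n$ is at least $ch^{k-l}$. By (3.5), there is thus a constant $C_1\ge1$ such that

$$nh^D>C_1\lambda_n\quad\text{implies}\quad J(h)>1/(nh^D).$$

Given $h$, let $n_1=\lceil h^{-2D}\rceil$ and $n=\lfloor C_1\lambda_{n_1}h^{-D}\rfloor+1$. If $n\le n_1$, the implication applies and gives $J(h)\ge1/(2C_1\lambda_{n_1})$. If $n>n_1$, then $C_1\lambda_{n_1}h^{-D}\ge h^{-2D}$. In either case

$$1/\lambda_{n_1}\le2C_1J(h)+C_1h^D.$$

Integrating against $dh/h$ and using (5.5), we obtain $\int_1^\infty dy/(y\lambda_{\lceil y\rceil})<\infty$. Therefore $\sum1/(n\lambda_n)$ converges. $\square$
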